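# A Sharp Threshold for Testing the Envelope Dimension of Large Gaussian Reduced-rank Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced-rank envelope vector autoregressive (REVAR) model assumes that the columns of the coefficient matrix lie in a $u$-dimensional reducing subspace of the error covariance matrix. We determine when this assumption can be tested in high dimensions. Consider a stationary Gaussian VAR with $q$ series, $T$ observations, fixed lag order and fixed rank $d$. Suppose that $q/T\to\gamma\in(0,1)$ and that the error eigenvalues fill an interval with a density bounded above and below. The alternative is the model whose error eigenvectors are oriented uniformly at random. We prove a phase transition at $u=d\log T/(4\log R)$, where $R$ is the conformal modulus of an explicit ring domain. Above this value, the alternative merges in total variation with a mixture of REVAR models having the same coefficients and error eigenvalues, so no test has nontrivial power. Below it, an explicit rank test has vanishing size and, under a signal condition, power tending to one.

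## 1 Introduction

A vector autoregression of $q$ series with $p$ lags has $q^2p$ coefficients, so large systems need restrictions. The reduced-rank model of Velu et al. (1986) restricts the rank $d$ of the coefficient matrix. Envelope models (Cook et al., 2010; Wang and Ding, 2018) place its columns in a $u$-dimensional subspace that reduces the error covariance matrix. Following Cook et al. (2015), Samadi and Herath (2023) imposed both restrictions and showed that, for fixed $q$ and Gaussian errors, the REVAR estimator is asymptotically at least as efficient as either predecessor.

In applications, the evidence for a link between the coefficients and the covariance matrix is that the selected $u$ is well below $q$. The theory of this selection keeps $q$ fixed (Schott, 2013; Eck and Cook, 2017; Zhang and Mai, 2018). The high-dimensional analysis of Kwon and Zou (2023) lets the number of predictors grow but takes the envelope as known. The REVAR model, however, is meant for systems in which $q/T$ is not negligible. How large an envelope dimension can the data reveal in such a system?

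We answer this question, including the constant, for Gaussian models with fixed $d$ and $p$, $q/T\to\gamma\in(0,1)$, and an error spectrum that fills an interval. Suppose that there is no link at all, so that typically $u=q$. The data are then indistinguishable from those of a REVAR model as soon as $u/\log T$ exceeds

$$a_*=\frac{d}{4\log R},\tag{1}$$

where $R>1$ is defined in Section 2.3. Under a signal condition, the models with $u/\log T$ below $a_*$ can be rejected.

The constant has a simple explanation. Let $A$ be an orthonormal basis of the coefficient column space and $\Sigma$ the error covariance matrix. The envelope dimension is the degree of the rational function $A'(\Sigma-w)^{-1}A$. The data determine this function to accuracy $T^{-1/2}$ outside a domain $\mathcal D$ surrounding the spectrum. There, rational functions of degree $u$ approximate it to accuracy about $R^{-2u/d}$. Equating the two accuracies gives (1). The main difficulty is to prove that nothing else in the data helps.

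Several ingredients come from earlier work:

- The scalar approximation rate is due to Gonchar (1978), and rational Krylov spaces are a standard way to attain such rates (Beckermann and Reichel, 2009).
- The domain $\mathcal D$ comes from Silverstein and Choi (1995); see also Biane (1997). Our change of spectral variable is that of Mestre (2008).
- Reading a degree from the rank of divided differences is Loewner's method (Antoulas and Anderson, 1986). The one-sided view of a dimension follows Donoho (1988).
- Moment matching gives lower bounds for covariance functionals when the sample is much smaller than the dimension (Kong and Valiant, 2018), and for quantum spectra (Fanizza et al., 2026).
- Our expansion of matrix integrals uses the method of Collins et al. (2009) and Guionnet and Novak (2015).

Such expansions need a small parameter, which a fixed $\gamma$ does not provide. Our main new step is to split the noise in two. We couple the two models through almost all of it, and use the expansion only for the remainder, on short blocks of sample eigenvalues. This loses nothing in the constant.

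We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\sigma_d$ for the $d$th singular value, and TV for total variation distance. The divided difference $f[z,z']$ is $\{f(z)-f(z')\}/(z-z')$, read as a derivative when $z=z'$. Constants $c,C$ do not depend on $T$.

Section 2 defines the models and Section 3 constructs the estimator. Section 4 states the main results. Section 5 considers likelihood ratio selection, and Section 6 concludes. All proofs are in the Supplementary Materials.

## 2 Linked and Unlinked Vector Autoregressions

### 2.1 Reduced-rank Envelope VAR Model

Let

$$y_t=\beta x_t+\varepsilon_t,\qquad x_t=(y_{t-1}',\dots,y_{t-p}')',\qquad \varepsilon_t\overset{\rm iid}{\sim}\mathcal N(0,\Sigma),$$

where $\beta=(\beta_1,\dots,\beta_p)$ is stable and has rank $d\ge1$. Let $P_{\beta,\Sigma}$ be the stationary law of $(y_{1-p},\dots,y_T)$. Throughout, $d$ and $p$ are fixed and $q/T\to\gamma\in(0,1)$.

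Let $A\in\mathbb R^{q\times d}$ be an orthonormal basis of $\mathrm{span}(\beta)$. The envelope dimension is

$$u(\beta,\Sigma)=\dim\mathrm{span}(A,\Sigma A,\Sigma^2A,\dots).$$

The REVAR model of dimension $u$ states that $u(\beta,\Sigma)\le u$.

Put $\Gamma_k=\mathbb E\,y_ty_{t-k}'$ and $\Gamma_{(p)}=\mathbb E\,x_tx_t'$. Then $\Gamma_0=\Sigma+A\Theta_0A'$ for a $d\times d$ matrix $\Theta_0$, so $\Gamma_0$ and $\Sigma$ give the same envelope.

Write $y_t=\sum_{j\ge0}\Psi_j\varepsilon_{t-j}$. For fixed $K$, let $\mathcal P_K$ be the class of models with $\|\Sigma\|\le K$ and $\|\Psi_j\|\le Ke^{-j/K}$ for all $j$.

### 2.2 Unlinked Model

**Definition 2.1.** For $\Lambda=\mathrm{diag}(\lambda_1\le\dots\le\lambda_q)$, the *unlinked model* is $\bar P=\int P_{\beta,O\Lambda O'}\,dO$, where $dO$ is Haar measure on the orthogonal group.

If the $\lambda_j$ are distinct, then $u=q$ almost surely in this model.

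**Assumption 1.** The $\lambda_j$ lie in a fixed interval $E=[\lambda_-,\lambda_+]\subset(0,\infty)$. Their empirical law converges to a law $H$ whose density $h$ is bounded away from zero and infinity on $E$. Every subinterval of $E$ containing no $\lambda_j$ has length at most $q^{-1+o(1)}$.

The quantiles of such an $H$ satisfy this assumption, and so does almost every independent sample from $H$.

### 2.3 The Constant $R$

Define

$$\mathcal D=\Big\{w\in\mathbb C:\ \gamma\int\frac{\lambda^2\,dH(\lambda)}{|\lambda-w|^2}>1\Big\}.$$

The integral is infinite on $E$. It decreases strictly in $|\mathrm{Im}\,w|$, and also along the real axis away from $E$. Hence $\mathcal D$ is a bounded Jordan domain with smooth boundary, symmetric about the real axis and containing $E$.

**Definition 2.2.** $R=R(\gamma,H)$ is the unique number for which there is a conformal map $\varphi$ of $\mathcal D\setminus E$ onto the annulus $\{1<|\zeta|<R\}$.

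## 3 Estimation

### 3.1 A Rank Estimator of the Envelope Dimension

Let $T_1=\lfloor T/\log T\rfloor$ and $T_0=T-2T_1-p$. For nonreal $z$, put

$$S=\frac1{T_0}\sum_{t=1}^{T_0}y_ty_t',\qquad G=(S-z)^{-1},\qquad \hat\theta(z)=1-\frac{\mathrm{tr}(SG)}{T_0},\qquad \hat\omega(z)=\frac z{\hat\theta(z)}.$$

Let $\hat B\in\mathbb R^{qp\times d}$ be any matrix with orthonormal columns computed from the data up to time $T_0$. The default is the matrix of the $d$ leading right singular vectors of $\sum_{t=1}^{T_0}y_tx_t'$.

Divide the last $2T_1$ times into two consecutive blocks of length $T_1$, and set

$$\hat A_i=\frac1{T_1}\sum_{t\in\text{block }i}y_tx_t'\hat B,\qquad \hat m(z)=\hat\theta(z)\,\hat A_1'G\hat A_2 .$$

For an integer $l\ge1$, let $\mathcal C_l=\{x\pm i/l:|x|\le l\}$. Consider the integral operator on $L^2(\mathcal C_l;\mathbb C^d)$ with kernel

$$\hat m[z,z']\,/\,\hat\omega[z,z'].\tag{2}$$

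Let $\hat u_l$ be the number of its singular values exceeding $T^{-1/2}e^{\sqrt{\log T}}$. As a safeguard, set $\hat u_l=0$ if $|\hat\omega[z,z']|<1/4$ somewhere on $\mathcal C_l^2$. The estimator is

$$\hat u=\max_{l\le\log T}\hat u_l.$$

It uses $d$ and $p$, but not $H$, $R$ or $K$.

### 3.2 The Signal Condition

The size of our test does not depend on the quality of $\hat B$. Its power requires the following condition, which does not ask $\hat B$ to be consistent.

**Assumption 2.** For some $c>0$, $\sigma_d(\beta\Gamma_{(p)}\hat B)\ge c$ with probability tending to one.

**Proposition 1.** *Consider models in $\mathcal P_K$ whose error eigenvalues are bounded away from zero. Assumption 2 holds in either of the following cases.*

1. *$\hat B$ is the default choice and $\sigma_d(\beta\Gamma_{(p)})\ge C_0(\gamma\|\Sigma\|\|\Gamma_0\|)^{1/2}$, where $C_0$ depends only on $d$ and $p$.*
2. *The row space of $\beta$ is known, $\hat B$ is a basis of it, and $\sigma_d(\beta)$ is bounded away from zero.*

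Case 1 occurs for every $\gamma$. For example, when the error eigenvalues lie in $E$, it covers $p=1$ and $\beta=\varrho AA'$ with $\varrho^2/(1-\varrho^2)\ge C_0^2\gamma(\lambda_+/\lambda_-)^2$.

## 4 Asymptotic Properties

### 4.1 The Threshold

The first theorem needs no condition on the size of $\beta$. It applies even to a statistician who knows $\beta$ and $\Lambda$.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $\beta$ be any sequence of stable coefficient matrices of rank $d$, and let $a>a_*$. For large $T$ there are probability laws $\pi_T$, supported on matrices $\Sigma^*$ with eigenvalues $\lambda_1,\dots,\lambda_q$ and $u(\beta,\Sigma^*)\le a\log T$, such that*

$$\mathrm{TV}\Big(\bar P,\ \int P_{\beta,\Sigma^*}\,d\pi_T(\Sigma^*)\Big)\to0 .$$

The second theorem shows that $\hat u$ is a uniformly valid lower bound for $u$ and that it reaches this limit.

**Theorem 2.**

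1. *$\sup_{\mathcal P_K}P_{\beta,\Sigma}\{\hat u>u(\beta,\Sigma)\}\to0$.*
2. *Let $(\beta,\Lambda)\in\mathcal P_K$, and suppose that Assumptions 1 and 2 hold in the unlinked model. Then $\hat u/\log T\to a_*$ in $\bar P$-probability.*
3. *Consider models in $\mathcal P_K$ with $A=\Phi\nu$ and $\Sigma=\Phi\Omega\Phi'+\Phi_0\Omega_0\Phi_0'$, where $(\Phi,\Phi_0)$ is orthogonal and $\Phi$ spans the envelope. If $(u,\Omega,\nu)$ is fixed and Assumption 2 holds, then $P(\hat u=u)\to1$.*

Parts 1 and 3 require no separation between the eigenvalues of $\Omega$ and $\Omega_0$. The two theorems immediately give the testing threshold.

**Corollary 1.** *Let $(\beta,\Lambda)\in\mathcal P_K$ satisfy Assumption 1. Consider testing the models in $\mathcal P_K$ with envelope dimension at most $u_T$ against $\bar P$.*

- *If $\liminf u_T/\log T>a_*$, every test has power at most its size plus $o(1)$.*
- *If $\limsup u_T/\log T<a_*$ and Assumption 2 holds, the test that rejects when $\hat u>u_T$ has size tending to zero and power tending to one.*

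### 4.2 The Threshold for Small $\gamma$

**Proposition 2.** *If the density $h$ in Assumption 1 is continuous on $E$, then*

$$a_*\sim\frac d{4\pi^2\gamma}\int_E\frac{d\lambda}{\lambda^2h(\lambda)}\qquad\text{as }\gamma\to0 .$$

By the Cauchy–Schwarz inequality, the integral is at least $\{\log(\lambda_+/\lambda_-)\}^2$. Equality holds when the logarithms of the eigenvalues are uniformly spread.

## 5 Selection of $u$ by Likelihood Ratio Tests

Samadi and Herath (2023, Section 5.3) compare the likelihood ratio statistic $\mathcal M_{d,u}$, for the REVAR model against the reduced-rank model, with $\chi^2_{(q-u)d}$. The classical Weyl–von Neumann construction bounds this statistic.

**Proposition 3.** *Suppose that the reduced-rank maximum likelihood estimate of $\Sigma$ exists and has condition number $\hat\kappa$. Then, for $d\le u\le q$,*

$$\mathcal M_{d,u}\le\frac{Td(\log\hat\kappa)^2}{4\lfloor u/d\rfloor}.$$

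At conventional levels the critical value exceeds $(q-u)d$. The test therefore accepts every $u\le q/2$ with $\lfloor u/d\rfloor\ge T(\log\hat\kappa)^2/(2q)$. Whenever $\hat\kappa$ stays bounded, sequential testing selects a bounded dimension, whatever the truth. It then falls short of Corollary 1 by a factor of order $\log T$.

## 6 Discussion

Under Assumption 1, a REVAR model with $u/\log T$ above $a_*$ cannot be distinguished from a model with no link between coefficients and covariance. This applies to every function of the sample, including information criteria and comparisons of held-out forecasts. A selected dimension far below $q$ is therefore not by itself evidence of a link. The result does not say that envelope estimators forecast poorly.

The analysis assumes Gaussian errors, a zero mean, and fixed $d$ and $p$. It does not cover a rank proportional to $q$, spectra with gaps, or the boundary case $u_T\sim a_*\log T$. The cutoff in $\hat u$ is chosen for the asymptotics, and we have not studied its finite-sample performance.

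## Supplementary Materials

### S1 Preliminaries

Let $f_1',\dots,f_q'$ be the rows of a uniformly random matrix with a fixed number of orthonormal columns. Beta tail bounds and a union bound show that, with probability tending to one,

$$\frac{|\mathcal I|}{2q}I\preceq\sum_{j\in\mathcal I}f_jf_j'\preceq\frac{2|\mathcal I|}qI\quad\text{for all index intervals with }|\mathcal I|\ge\sqrt q.\tag{3}$$

For $1<\rho<R$, put $\mathcal D_\rho=E\cup\{|\varphi|<\rho\}$. The next lemma is classical (Bagby, 1969).

**Lemma 1.** *For even $k$ there are real polynomials $P_k,Q_k$ of degree $k$, with zeros in $E$ and on $\partial\mathcal D$ respectively, such that $r_k=P_k/Q_k$ satisfies $k^{-1}\log|r_k|\to\log|\varphi|$ locally uniformly in $\mathcal D\setminus E$. Moreover,*

$$\max_E|r_k|\le e^{o(k)},\qquad \inf_{\mathbb C\setminus\mathcal D_\rho}|r_k|\ge\rho^ke^{-o(k)}.$$

*Proof.* Extend $\log|\varphi|$ by $0$ on $E$ and by $\log R$ outside $\mathcal D$. Up to a constant, the result is $\int\log|w-s|\,d(\nu_1-\nu_2)(s)$ for probability measures $\nu_1$ on $E$ and $\nu_2$ on $\partial\mathcal D$, both symmetric under conjugation. Approximate them weakly by symmetric sets of $k$ points, and absorb the constant in $P_k$. The last two bounds follow from the maximum principle for $r_k$ and $1/r_k$. ∎

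### S2 One Block of Eigenvalues

Fix integers $D$ and $k$. Partition symmetric $n\times n$ matrices after the first $D$ coordinates, and write

$$\tau(\Xi)=(n^{-1}\mathrm{tr}\,\Xi^i)_{i\le k},\qquad \mu(\Xi)=((\Xi^i)_{11})_{i\le k}.$$

Let $O=I_D\oplus U$, where $U$ is Haar orthogonal of order $n-D$.

**Lemma 2.** *For large $n$ there are polynomials $F_n,G_n$, with degrees and coefficients bounded in $n$, such that for symmetric $\Xi,Y$ with $\|\Xi\|\le1$ and $\|Y\|\le4$,*

$$\log\mathbb E\,e^{n\,\mathrm{tr}(O\Xi O'Y)}=n^2F_n\{\tau(\Xi),\tau(Y)\}+nG_n\{\tau(\Xi),\mu(\Xi),\tau(Y),\mu(Y)\}+O(n^2\|\Xi\|^{k+1}).$$

*Proof.* Put $L=\Xi_{21}Y_{12}$. The exponent is $n\,\mathrm{tr}(\Xi_{11}Y_{11})+n^2v$, where

$$v=n^{-1}\mathrm{tr}(U\Xi_{22}U'Y_{22})+2n^{-1}\mathrm{tr}(UL).$$

Let $\mathbb E_t$ denote Haar measure tilted by $e^{tn^2v}$. We must expand $n^2\int_0^1\mathbb E_tv\,dt$.

Let $\Xi_{22}$ act on one copy of $\mathbb R^{n-D}$ and $Y_{22}$ on a second copy. Regard $U$ as a map from the first to the second, and $L$ as a map back. A *string* is a formal product of factors $n^{-1}\mathrm{tr}(\text{word})$. The words are composable products of $U,U',\Xi_{22},Y_{22},L,L'$, with all cyclically adjacent pairs $UU'$ and $U'U$ cancelled.

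Let $E_{ab}=e_ae_b'-e_be_a'$, let $\partial_{ab}U=E_{ab}U$, and put $\mathcal L=\sum_{a<b}\partial_{ab}^2$. Direct calculation gives

$$\sum_{a<b}E_{ab}ME_{ab}=M'-(\mathrm{tr}\,M)I,\qquad \sum_{a<b}\mathrm{tr}(E_{ab}M)\,\mathrm{tr}(E_{ab}\tilde M)=\mathrm{tr}(M\tilde M')-\mathrm{tr}(M\tilde M).\tag{4}$$

Suppose that a string $s$ has $j$ letters $U$ or $U'$. By (4), $-n^{-1}\mathcal Ls$ consists of three parts:

- the term $js$;
- strings with bounded coefficients in which one trace has split in two, which have either fewer letters $U,U'$, or equally many and more traces;
- strings with coefficients $O(1/n)$.

No part changes the number of letters $\Xi_{22}$, of letters $Y_{22}$, or of letters from $\{L,L'\}$. Fix these numbers and bound $j$. On the resulting finite-dimensional space, modulo the strings free of $U$, the operator $-n^{-1}\mathcal L$ is within $O(1/n)$ of a fixed triangular matrix with positive diagonal. Its inverse is therefore bounded.

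Thus $s=s_0-n^{-1}\mathcal Ls_1$, where $s_0$ and $s_1$ are combinations of strings with bounded coefficients and $s_0$ is free of $U$. Integration by parts gives

$$\mathbb E_ts=s_0+t\,\mathbb E_t\Big[n\sum_{a<b}\partial_{ab}v\,\partial_{ab}s_1\Big].$$

By (4), the bracket is again a combination of strings with bounded coefficients, of one degree higher in $\Xi$. Start from $v$ and iterate $k$ times. This gives strings free of $U$, of degree at most $k$ in each of $\Xi$ and $Y$, and a remainder $O(\|\Xi\|^{k+1})$.

A factor free of $U$ is $n^{-1}\mathrm{tr}\,\Xi_{22}^i$, or $n^{-1}\mathrm{tr}\,Y_{22}^i$, or $n^{-1}$ times a polynomial in the entries of the matrices $\Xi_{12}\Xi_{22}^i\Xi_{21}$ and $Y_{12}Y_{22}^iY_{21}$. Expanding powers of a partitioned matrix shows inductively that $\Xi_{12}\Xi_{22}^{i-2}\Xi_{21}$ and $\mathrm{tr}\,\Xi^i-\mathrm{tr}\,\Xi_{22}^i$ are fixed polynomials in $\mu(\Xi)$ for $i\le k$. The same holds for $Y$, and the stated form follows. ∎

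Let $\mathsf P_\Xi$ be the law of $O\Xi O'+n^{-1/2}Z$. Here and below, $Z$ denotes a matrix of independent standard normal entries.

**Lemma 3.** *Suppose that $\|\Xi\|,\|\Xi^*\|\le\theta\le1$ and*

$$n\|\tau(\Xi)-\tau(\Xi^*)\|+\sqrt n\,\|\mu(\Xi)-\mu(\Xi^*)\|\le\delta\le1.$$

*Then $\mathrm{TV}(\mathsf P_\Xi,\mathsf P_{\Xi^*})\le C(\delta\log n+n^2\theta^{k+1}+n^{-1})$, where $C$ depends only on $D$ and $k$.*

*Proof.* Let $Y$ be the symmetric part of the observation. The density $d\mathsf P_\Xi/d\mathsf P_0$ is a constant times the expectation in Lemma 2.

The law of $(\tau(Y),\mu(Y),\|Y\|)$ can be computed with $O=I$. By Wick's formula, $\mathbb E\tau(Y)$ is a polynomial in $\tau(\Xi)$, and $\mathbb E\mu(Y)$ is a polynomial in $\tau(\Xi)$ and $\mu(\Xi)$, with bounded coefficients. Replacing $\Xi$ by $\Xi^*$ thus changes these means by $O(1/n)$ and $O(n^{-1/2})$.

On $\{\|Y\|\le4\}$, the maps $Z\mapsto\tau(Y)$ and $Z\mapsto\mu(Y)$ have Lipschitz constants $O(1/n)$ and $O(n^{-1/2})$. Consider the event that $\|Y\|\le4$, that $\tau(Y)$ is within $n^{-1}\log n$ of its $\mathsf P_\Xi$-mean, and that $\mu(Y)$ is within $n^{-1/2}\log n$ of its $\mathsf P_\Xi$-mean. By Gaussian concentration, it has probability $1-O(1/n)$ under both laws.

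By Lemma 2, the oscillation of the log-likelihood ratio on this event is at most

$$C\Big(n^2\cdot\frac\delta n\cdot\frac{\log n}n+n\cdot\frac\delta{\sqrt n}\cdot\frac{\log n}{\sqrt n}+n^2\theta^{k+1}\Big).$$

This bounds the distance between the two laws conditioned on the event. ∎

### S3 Combining the Blocks

Fix $\epsilon>0$. Let $q\le N\le Cq$, and let $F\in\mathbb R^{q\times D}$ have orthonormal columns. For a $q\times N$ matrix $X$, let $\mathsf Q_X$ be the law of

$$O_1XO_2+(\epsilon/N)^{1/2}Z.$$

Here $O_1$ is Haar on the orthogonal matrices with $O_1F=F$, and $O_2$ is Haar orthogonal. Let $\ell_1\le\dots\le\ell_q$ be the eigenvalues of $XX'$, with eigenvectors $v_j$, and put $c_j=F'v_jv_j'F$. Stars denote the same quantities for a second matrix $X^*$.

**Lemma 4.** *Fix $b\in(0,1/50)$. Suppose that all $\ell_j,\ell_j^*$ lie in a fixed compact subset of $(0,\infty)$ and that the following hold.*

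- *(a) $|\ell_j-\ell_l|+|\ell_j^*-\ell_l|\le q^{b/100}\{(|j-l|+1)/q\}^{2/3}$ for all $j,l$.*
- *(b) $\max_l|\sum_{j\le l}(\ell_j^*-\ell_j)|\le q^{-4b}$.*
- *(c) $\max_l\|\sum_{j\le l}(c_j^*-c_j)\|\le q^{-1/2-4b}$.*
- *(d) $\sum_{j\in\mathcal I}c_j\succeq(|\mathcal I|/2q)I$ for all index intervals with $|\mathcal I|\ge\sqrt q$.*

*Then $\mathrm{TV}(\mathsf Q_X,\mathsf Q_{X^*})\to0$, uniformly over such pairs.*

*Proof.* Divide the indices into at most $q^b$ intervals $\mathcal I$ with sizes $n\in[q^{1-b},2q^{1-b}]$. Put $J_{\mathcal I}=(\sum_{\mathcal I}c_j)^{1/2}$. By (c) and (d),

$$\|J_{\mathcal I}^{-1}\|\le Cq^{b/2},\qquad \|J^*_{\mathcal I}-J_{\mathcal I}\|\le Cq^{-1/2-7b/2}.$$

Since $\sum J_{\mathcal I}^2=I_D$, we may choose coordinates in which the row block of $F$ indexed by $\mathcal I$ is $(J_{\mathcal I},0)'$. The law $\mathsf Q_X$ depends only on the orbit $\{O_1XO_2\}$. By a singular value decomposition, followed by a rotation within each block, this orbit contains a matrix $(\bigoplus X_{\mathcal I},0)$ with symmetric blocks satisfying, for every function $g$,

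$$\mathrm{tr}\,g(X_{\mathcal I})=\sum_{\mathcal I}g(\sqrt{\ell_j}),\qquad g(X_{\mathcal I})_{11}=J_{\mathcal I}^{-1}\sum_{\mathcal I}g(\sqrt{\ell_j})c_j\,J_{\mathcal I}^{-1}.\tag{5}$$

Define $X^*_{\mathcal I}$ in the same way, and let $F^*$ have row blocks $(J^*_{\mathcal I},0)'$. The orbit of $X^*$ contains $O_*(\bigoplus X^*_{\mathcal I},0)$ for any orthogonal $O_*$ with $O_*F^*=F$. Using $D$ plane rotations, we can arrange that

$$\|O_*-I\|_F\le C\|F^*-F\|_F\le Cq^{-1/2-3b}.$$

Removing $O_*$ is a Gaussian shift that costs $O(q^{-3b})$ in total variation.

Now average first over the subgroup that conjugates each diagonal block by a matrix $I_D\oplus U$. Further averaging can only reduce the distance. The diagonal blocks are independent, and the other entries are pure noise under both laws. It therefore suffices to add the distances between the blocks.

In one block, let $s$ be one of the $\sqrt{\ell_j}$ and let $\varkappa=(N/\epsilon n)^{1/2}\asymp q^{b/2}$. After centering and scaling, the two laws are $\mathsf P_\Xi$ and $\mathsf P_{\Xi^*}$, where

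$$\Xi=\varkappa(X_{\mathcal I}-sI),\qquad \Xi^*=\varkappa(X^*_{\mathcal I}-sI).$$

By (a), both have norm at most $q^{-b/7}$ for large $q$.

For fixed $i$, the function $\ell\mapsto\{\varkappa(\sqrt\ell-s)\}^i$ and its first two derivatives are $O(q^b)$ on the range of the block. Apply Taylor's formula and summation by parts in (5), using (b), (c), and the bound $|\ell_j^*-\ell_j|\le q^{b/100-2/3}$. This gives

$$|\mathrm{tr}(\Xi^{*i}-\Xi^i)|\le Cq^{-3b},\qquad \|(\Xi^{*i}-\Xi^i)_{11}\|\le Cq^{-1/2-2b}.$$

By Lemma 3, the sum over blocks is at most $Cq^b(q^{-2b}\log q+q^{2-b(k+1)/7}+q^{b-1})$. This tends to zero for a large fixed $k$. ∎

### S4 Proof of Theorem 1

Let $F=(A,F_2)$ have $D=d(p+1)$ orthonormal columns whose span contains the row spaces of $\beta_1,\dots,\beta_p$. In the eigenbasis of $\Sigma=O\Lambda O'$, the frame $F$ is uniformly distributed. Choose $\rho<R$ with $a\log\rho>d/4$. Let $k$ be the largest even integer with $d(k+1)\le a\log T$.

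**Step 1: construction of $\Sigma^*$.** Let $\mathcal V$ be the span of the columns of $\Sigma^jQ_k(\Sigma)^{-1}A$ for $0\le j\le k$. Let $\mathcal V_0$ be the corresponding span for $j<k$. Then $\mathrm{span}(A)\subseteq\mathcal V$ and $\Sigma\mathcal V_0\subseteq\mathcal V$. With $\Pi$ the orthogonal projection onto $\mathcal V$, put

$$\tilde\Sigma=\Pi\Sigma\Pi+(I-\Pi)\Sigma(I-\Pi),\qquad \Delta=\Sigma-\tilde\Sigma .$$

The matrix $\Delta$ vanishes on $\mathcal V_0$. Its rank is at most $2d$, because $\mathcal V_0$ has codimension at most $d$ in $\mathcal V$.

Take an eigenbasis of $\tilde\Sigma$ adapted to $\mathcal V$, and replace the ordered eigenvalues by $\lambda_1,\dots,\lambda_q$. Call the result $\Sigma^*$. It is reduced by $\mathcal V$, so $u(\beta,\Sigma^*)\le a\log T$. The spectrum of $\tilde\Sigma$ lies in $E$, so interlacing and Assumption 1 give

$$\|\Sigma^*-\tilde\Sigma\|\le q^{-1+o(1)}.\tag{6}$$

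Let $\pi_T$ be the law of $O_1\Sigma^*O_1'$, with $O_1$ independent and as in Section S3.

Let $V$ be an orthonormal basis of the range of $\Delta$. In the identity

$$\frac1{\lambda-w}=\frac{1-r_k(\lambda)/r_k(w)}{\lambda-w}+\frac{r_k(\lambda)}{r_k(w)(\lambda-w)},$$

the first term on the right is a polynomial in $\lambda$ of degree less than $k$, divided by $Q_k(\lambda)$. Since $V\perp\mathcal V_0$, Lemma 1 gives $\|V'(\Sigma-w)^{-1}A\|\le\rho^{-k}e^{o(k)}$ outside $\mathcal D_\rho$.

In the eigenbasis of $\Sigma$, the matrix $V$ depends only on $A$, while $F_2$ is uniform in the orthogonal complement of $A$. Hence $\|V'(\Sigma-w)^{-1}F_2\|\le q^{-1/2+o(1)}$ outside $\mathcal D_\rho$, with probability tending to one. Uniformity in $w$ follows from a net on $\partial\mathcal D_\rho$ and the maximum principle.

By the choice of $\rho$, there is therefore $b\in(0,1/50)$ such that, with probability tending to one,

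$$\sup_{w\notin\mathcal D_\rho}\|V'(\Sigma-w)^{-1}F\|\le\vartheta:=q^{-1/4-3b}.\tag{7}$$

**Step 2: reduction to Lemma 4.** Put $N=T+p$. The data are a fixed function of $(\varepsilon_{1-p},\dots,\varepsilon_T)$ and of the contribution of earlier errors to $(y_{1-p},\dots,y_0)$.

For $j\ge1$ we have $\Psi_j=AA'\Psi_jFF'$. That contribution is therefore an independent centered Gaussian vector of rank at most $dp$, whose covariance is an order-preserving linear function of $F'\Sigma F$. Both $F'\Sigma F$ and $F'\Sigma^*F$ converge in probability to $(\int\lambda\,dH)I_D$, using (6), $A'\Delta A=0$ and $V'F_2\to0$. At a cost of $o(1)$ in total variation, we may give this contribution one fixed law under both priors. It remains to compare the laws of the $N$ errors.

Choose $\epsilon\in(0,\lambda_-)$ so small that, for large $q$,

$$\frac1N\sum_j\frac{(\lambda_j-\epsilon)^2}{|\lambda_j-w|^2}>1\qquad\text{for all }w\in\mathcal D_\rho.\tag{8}$$

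To see that this is possible, note that the continuous functions $\gamma\int\lambda^2(|\lambda-w|^2+\delta)^{-1}dH$ increase, as $\delta\downarrow0$, to a limit exceeding one on the compact set $\overline{\mathcal D}_\rho$. One of them exceeds one on that set, and weak convergence gives (8). Since $q<N$, (8) implies $\epsilon\notin\mathcal D_\rho$.

A subscript $\epsilon$ will denote subtraction of $\epsilon I$. Put

$$M_1=\Sigma_\epsilon^{1/2}(I-\Sigma_\epsilon^{-1/2}\Delta\Sigma_\epsilon^{-1/2})^{1/2}\Sigma_\epsilon^{-1/2},\qquad M=(\Sigma^*_\epsilon)^{1/2}\tilde\Sigma_\epsilon^{-1/2}M_1,$$

$$X=N^{-1/2}\Sigma_\epsilon^{1/2}Z,\qquad \tilde X=M_1X,\qquad X^*=MX.$$

Then $M\Sigma_\epsilon M'=\Sigma^*_\epsilon$. Also $M_1^{\pm1}=I+VB_\pm V'\Sigma_\epsilon^{-1}$ with bounded $B_\pm$. Since $\Sigma^*$ and $\tilde\Sigma$ commute, (6) gives $\|M-M_1\|\le q^{-1+o(1)}$ and $\|M-I\|_F\le C$.

The two laws of the error matrix divided by $\sqrt N$ are $\mathbb E\mathsf Q_X$ and $\mathbb E\mathsf Q_{X^*}$. It suffices to verify the hypotheses of Lemma 4 with probability tending to one. Condition (d) follows from (3), because $X$ and $F$ are independent in the eigenbasis of $\Sigma$. For the rest, condition on a $\Sigma$ satisfying (7).

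**Step 3: the local law.** Write $\xi\prec\xi'$ if $P(\xi>q^\delta\xi')\le q^{-L}$ for every $\delta,L>0$ and all large $q$. For $z=x+i\eta$ with $\eta>0$, let $\omega$ be the solution in the upper half-plane of

$$z=\omega+\frac1N\sum_j\frac{(\lambda_j-\epsilon)\,\omega}{\omega-(\lambda_j-\epsilon)}.\tag{9}$$

We use Knowles and Yin (2017, Example 2.9 and Theorems 3.6 and 3.12). Under Assumption 1 and $\gamma<1$, they give the following for $X$.

- The deterministic approximation to the spectrum of $XX'$ is supported on one interval, bounded away from zero. Its density has square-root edges and is bounded below between them. Its quantiles $\bar\ell_j$ therefore satisfy $|\bar\ell_j-\bar\ell_l|\le C(|j-l|/q)^{2/3}$.
- The eigenvalues satisfy $\max_j|\ell_j-\bar\ell_j|\prec q^{-2/3}$.
- Let $G=(XX'-z)^{-1}$, let $v_1,v_2$ be deterministic unit vectors, and let $[x_0,x_1]\subset(0,\infty)$ be fixed. Uniformly for $x\in[x_0,x_1]$ and $q^{-2/3}\le\eta\le1$,

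$$\Big|v_1'\Big\{G-\frac\omega z(\Sigma_\epsilon-\omega)^{-1}\Big\}v_2\Big|\prec(q\eta)^{-1/2}.\tag{10}$$

The same statements hold for $X^*$ and $\Sigma^*$, with the same $\omega$ and $\bar\ell_j$. This proves (a) and the compactness hypothesis. Take $[x_0,x_1]$ to contain a neighborhood of the support.

The imaginary part of (9), together with (8), shows that $\omega+\epsilon\notin\mathcal D_\rho$. Hence $(\Sigma_\epsilon-\omega)^{-1}$ is bounded, and by (9) so is $\omega$. Thus $|v_1'Gv_2|\prec1$, and likewise for the resolvent $G^*$ of $X^*X^{*\prime}$.

Put $W=(V,\Sigma_\epsilon^{-1}V)$. From (7), (10) and the identity $\omega\Sigma_\epsilon^{-1}(\Sigma_\epsilon-\omega)^{-1}=(\Sigma_\epsilon-\omega)^{-1}-\Sigma_\epsilon^{-1}$,

$$\|W'GF\|\prec\vartheta+(q\eta)^{-1/2}.\tag{11}$$

**Step 4: condition (c).** Let $\tilde G=(\tilde X\tilde X'-z)^{-1}$. We have $\|X^*X^{*\prime}-\tilde X\tilde X'\|\prec q^{-1}$ and $\|G^*v\|^2=\eta^{-1}\mathrm{Im}\,v'G^*v\prec\eta^{-1}$. The resolvent identity gives first $\|\tilde Gv\|\prec\eta^{-1/2}$, and then

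$$|v_1'(G^*-\tilde G)v_2|\prec(q\eta)^{-1}.$$

Next put

$$\Upsilon=M_1^{-1}(M_1^{-1})'-I,\qquad \check G=M_1'\tilde GM_1=(XX'-z-z\Upsilon)^{-1},\qquad \check F=M_1^{-1}F.$$

Then $\Upsilon=WB_0W'$ with bounded $B_0$, and $\|W'\check GW\|\prec1$. By (7) at $w=\epsilon$, we have $\check F=F+V\cdot O(\vartheta)$. Moreover,

$$F'\tilde GF=\check F'\big(G+zG\Upsilon G+z^2G\Upsilon\check G\Upsilon G\big)\check F.$$

Every term other than $F'GF$ contains two factors bounded as in (11). Therefore

$$\|F'(G^*-G)F\|\prec\vartheta^2+(q\eta)^{-1}.\tag{12}$$

Let $\eta_0=q^{-2/3}$. Since $\|F'GF\|\prec1$, the weights $c_j$ of the eigenvalues in any interval of length $\eta_0$ have total norm $\prec\eta_0$. Hence, up to an error $\prec\eta_0$,

$$\sum_{\ell_j\le x}c_j=\frac1\pi\,\mathrm{Im}\int_{x_0}^xF'G(t+i\eta_0)F\,dt,$$

and likewise with stars. Subtract the two formulas and move the path of integration up to height one. By (12), the two sums differ by $\prec\vartheta^2+\eta_0$, uniformly in $x$. Since $|\ell_l^*-\ell_l|\prec\eta_0$, the same bound holds for the sums over $j\le l$. As $\vartheta^2=q^{-1/2-6b}$, this proves (c).

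**Step 5: condition (b).** Let $f(\ell)=(x-\ell)_+$, and let $f_\delta$ be its convolution with the uniform density on $[-\delta,\delta]$, where $\delta=q^{-5/12}$. The variable

$$\mathcal T=\mathrm{tr}f_\delta(X^*X^{*\prime})-\mathrm{tr}f_\delta(XX')$$

has mean zero, because $\Sigma$ and $\Sigma^*$ have the same eigenvalues. Its gradient in $Z$ is

$$2N^{-1/2}\Sigma_\epsilon^{1/2}\big\{M'f_\delta'(X^*X^{*\prime})M-f_\delta'(XX')\big\}X.$$

The function $f'_\delta$ is bounded and $\delta^{-1}$-Lipschitz, and so is $\delta^{-1}$-Lipschitz on symmetric matrices in Frobenius norm. Since $\|M-I\|_F\le C$, the gradient has norm at most $Cq^{-1/2}\delta^{-1}(1+\|X\|)^3$. The Gaussian Poincaré inequality in $L^r$, for each fixed $r$, gives $|\mathcal T|\prec q^{-1/12}$.

The function $f_\delta-f$ is 1-Lipschitz and is supported on an interval containing $\prec q\delta$ eigenvalues. Replacing $f_\delta$ by $f$ thus changes $\mathcal T$ by $\prec q\delta\,q^{-2/3}=q^{-1/12}$. A net makes these bounds uniform in $x\in[x_0,x_1]$. Finally,

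$$\sum_{j\le l}\ell_j=\max_x\Big\{lx-\sum_j(x-\ell_j)_+\Big\},$$

so (b) follows from $4b<1/12$. ∎

### S5 Proof of Theorem 2

We return to the notation of Section 3, and put $m(w)=A'(\Gamma_0-w)^{-1}A$. Let $Y=T_0^{-1/2}(y_1,\dots,y_{T_0})$. The function $-1/\hat\omega$ is the Stieltjes transform of the spectral law of $Y'Y$. Hence $\hat\omega$ is analytic off the real axis and $\mathrm{Im}\,\hat\omega/\mathrm{Im}\,z\ge1$.

**Part 1.** Let $\mathcal U=\{|z|\le3\log T,\ |\mathrm{Im}\,z|\ge1/(2\log T)\}$. Write $\varpi$ for any quantity $CT^{-1/2}(\log T)^C$, with constants uniform over $\mathcal P_K$ and $z\in\mathcal U$. By conjugation, take $\mathrm{Im}\,z>0$.

Let $S_k=T_0^{-1}\sum y_ty_s'$, summed over $1\le s,t\le T_0$ with $t-s=k$. Gaussian integration by parts gives

$$I+z\mathbb EG=\mathbb E(SG)=\Gamma_0\mathbb EG-\frac1{T_0}\sum_k\Gamma_k\,\mathbb E\{GS_kG+\mathrm{tr}(S_kG)G\}.\tag{13}$$

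Here $\sum_k\|\Gamma_k\|\le C$, and $\|GS_kG\|\le\|S^{1/2}G\|^2\le C(\log T)^C$.

The trace $\mathrm{tr}(S_kG)$ is the sum along the $k$th diagonal of $Y'GY=I+z(Y'Y-z)^{-1}$, a matrix of norm at most $C(\log T)^2$. Replacing each $y_t$ by $\varepsilon_t$ changes this matrix by rank at most $2d$. After the replacement, the entries on a diagonal with $k\ne0$ are orthogonal in $L^2$, as one sees by changing the signs of the $\varepsilon_t$. Hence $T_0^{-1}\mathbb E|\mathrm{tr}(S_kG)|\le\varpi$ for $k\ne0$.

By the Gaussian Poincaré inequality, $\hat\theta$ and the entries of $A'GA$ have standard deviation at most $\varpi$. With $\theta=\mathbb E\hat\theta$, equation (13) therefore gives

$$\|(\theta\Gamma_0-z)\mathbb EG-I\|\le\varpi.$$

Since $\mathrm{Im}\,\hat\theta\le0$, both $(\theta\Gamma_0-z)^{-1}$ and $(\hat\theta\Gamma_0-z)^{-1}$ have norm at most $1/\mathrm{Im}\,z$. It follows that

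$$\mathbb E\|\hat\theta A'GA-m(\hat\omega)\|\le\varpi.\tag{14}$$

Next write $\hat A_i=A\Theta_i+\zeta_i$, where, summing over block $i$,

$$\Theta_i=\frac1{T_1}\sum A'\beta x_tx_t'\hat B,\qquad \zeta_i=\frac1{T_1}\sum\varepsilon_tx_t'\hat B.$$

In these blocks, $x_t$ is a vector of errors independent of $\hat B$, plus a vector whose squared norm has bounded mean. Thus $\mathbb E\|\hat B'x_t\|^2\le C$. This gives $\Theta_i=O_P(1)$ and $\|\zeta_i\|^2=O_P(\log T)$.

Each $\zeta_i$ is a sum of martingale differences. Hence $\mathbb E\|L'\zeta_i\|^2\le C/T_1$ for any $q\times d$ matrix $L$ of norm at most one that is determined before block $i$. Apply this to $GA$ and $G\hat A_1$, divided by their norms, in

$$e(z):=\hat m-\Theta_1'm(\hat\omega)\Theta_2=\Theta_1'\{\hat\theta A'GA-m(\hat\omega)\}\Theta_2+\hat\theta\,(\zeta_1'GA\Theta_2+\hat A_1'G\zeta_2).$$

With (14), we obtain $\int_{\mathcal U}\|e\|=O_P(\varpi)$. Since $e$ is analytic, Cauchy's estimates give $e[z,z']=O_P(\varpi)$ uniformly on all the sets $\mathcal C_l^2$ with $l\le\log T$.

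Unless the safeguard applies, operator (2) is therefore within $O_P(\varpi)$ of the operator with kernel

$$\Theta_1'A'\{\Gamma_0-\hat\omega(z)\}^{-1}\{\Gamma_0-\hat\omega(z')\}^{-1}A\Theta_2.\tag{15}$$

This operator factors through the envelope, so its rank is at most $u(\beta,\Sigma)$. Since $\varpi=o(T^{-1/2}e^{\sqrt{\log T}})$, Weyl's inequality proves Part 1.

**Part 2.** Part 1 and Theorem 1 give $\bar P(\hat u>a\log T)\to0$ for $a>a_*$. Now fix $0<a<a_*$, and let $k$ be the smallest even integer with $dk\ge a\log T$. Then $R^{-2k}\asymp T^{-a/(2a_*)}$. We show that $\hat u_l\ge dk$ with probability tending to one, for some fixed $l$.

*Step 1: reduction to a quadratic form.* By the Marchenko–Pastur theorem (Silverstein, 1995) and the finite-rank comparison above, $\hat\omega\to\omega_H$ locally uniformly in probability. On each half-plane, $\omega_H(z)$ is the unique solution in that half-plane of

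$$z=z_H(w):=w+\gamma\int\frac{\lambda w}{w-\lambda}\,dH(\lambda).$$

Taking imaginary parts shows that the range of $\omega_H$ is the set of nonreal points outside $\overline{\mathcal D}$. At such points $|z_H[w,w']|\le2$, by the Cauchy–Schwarz inequality. Hence $|\omega_H[z,z']|\ge1/2$, and for fixed $l$ the safeguard applies with probability tending to zero.

Replace the errors up to time $T_0$ by independent copies. For $t>T_0+p$, this changes $x_t$ by at most $Ce^{-(t-T_0)/C}$ in $L^2$, and it makes the process independent of $\hat B$. A variance calculation then gives $\Theta_i-A'\beta\Gamma_{(p)}\hat B\to0$ in probability. By Assumption 2, $\|\Theta_i^{-1}\|=O_P(1)$.

The set $\mathcal C_l$ is symmetric under conjugation. Without the factors $\Theta_i$, the nonzero singular values of (15) are therefore the nonzero eigenvalues of the form $\xi\mapsto\int_{\mathcal C_l}\|\bar\xi'(\Gamma_0-\hat\omega)^{-1}A\|^2|dz|$ on $\mathbb C^q$. Also,

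$$(\Sigma-w)^{-1}A=(\Gamma_0-w)^{-1}A\{I+\Theta_0A'(\Sigma-w)^{-1}A\},$$

and the last factor is bounded when $|\mathrm{Im}\,w|\ge1/l$. It therefore suffices to find $c>0$ and a $dk$-dimensional space on which

$$\mathcal J(\xi):=\int_{\mathcal C_l}\|g_\xi(\hat\omega(z))\|^2|dz|\ge T^{-1/2+c}\|\xi\|^2,\qquad g_\xi(w)=\bar\xi'(\Sigma-w)^{-1}A.\tag{16}$$

*Step 2: the trial space.* Let $f=(f_1,\dots,f_d)'$, where each $f_i$ is a polynomial of degree less than $k$ divided by $Q_k$. Put $\xi=\sum_if_i(\Sigma)A_i$, where the $A_i$ are the columns of $A$.

Fix $\delta\in(0,1/4)$. Let $|\cdot|_E$, $|\cdot|_{\rm in}$ and $|\cdot|_{\rm out}$ denote maximum norms on $E$, on $\{|\varphi|=R^\delta\}$, and on $\{|\varphi|=R^{1-\delta}\}$.

The function $f/r_k$ is analytic off $E$ and vanishes at infinity. By Lemma 1 and the maximum principle, $|f|_{\rm out}\le R^k|f|_{\rm in}$ for large $k$. The three-circles theorem gives $|f|_{\rm in}\le|f|_E^{1-s}|f|_{\rm out}^s$ with $s=\delta/(1-\delta)$. Consequently,

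$$|f|_{\rm in}\le R^{2\delta k}|f|_E,\qquad |f|_{\rm out}\le R^{(1+2\delta)k}|f|_E.$$

By Cauchy's estimate, there is a subinterval of $E$ of length $cR^{-2\delta k}$ on which $f$ is within $|f|_E/(4\sqrt d)$ of a vector of norm $|f|_E$. By Assumption 1, it contains at least $q^{1-o(1)}R^{-2\delta k}\ge\sqrt q$ eigenvalues. Project $\xi$ onto their eigenvectors and apply (3) to $A$. This gives

$$|f|_E\le q^{o(1)}R^{\delta k}\|\xi\|.$$

In particular, the trial space has dimension $dk$.

Cauchy's formula on the outer curve gives $\|\xi\|^2=-(2\pi i)^{-1}\oint g_\xi f\,dw$. For unit vectors $\xi$ in the trial space, it follows that

$$|g_\xi|_{\rm out}\ge q^{-o(1)}R^{-(1+3\delta)k}.\tag{17}$$

*Step 3: transfer to $\mathcal C_l$.* Fix $\delta'>0$. We claim that, for small $\delta$ and large $l$, with probability tending to one,

$$|g_\xi|_{\rm out}\le C\mathcal J(\xi)^{(1-\delta')^2/2}\qquad\text{for all unit }\xi.\tag{18}$$

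Choose a compact arc $\mathcal A$ in the open upper half-plane, outside $\overline{\mathcal D}$, that passes within $\delta$ of every point of the upper half of $\partial\mathcal D$. Then $z_H(\mathcal A)$ is a compact subset of the upper half-plane.

On $\{\mathrm{Im}\,z>1/l\}$, the function $\log\|g_\xi\circ\hat\omega\|$ is subharmonic and at most $\log l$. For large $l$, the upper segment of $\mathcal C_l$ has harmonic measure at least $1-\delta'$, with bounded density, as seen from each point of $z_H(\mathcal A)$. Jensen's inequality gives

$$\|g_\xi\|\le C\mathcal J(\xi)^{(1-\delta')/2}$$

on the connected set $\hat\omega(z_H(\mathcal A))$, which converges to $\mathcal A$.

Around each point of the upper half of the outer curve, take a disc of a small radius $r_0$, independent of $\delta$, on which $g_\xi$ is analytic and uniformly bounded. The connected set leaves this disc and passes within a distance $\delta_1$ of its center, where $\delta_1\to0$ as $\delta\to0$. By Beurling's estimate (Garnett and Marshall, 2005), its harmonic measure from the center is at least $1-C(\delta_1/r_0)^{1/2}$. This exceeds $1-\delta'$ for small $\delta$. The two-constants theorem, and the same argument in the lower half-plane, give (18).

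For sufficiently small $\delta'$ and $\delta$, (17) and (18) imply (16), because $a<a_*$.

**Part 3.** Along a subsequence, the spectral law of $\Sigma$ converges to some $H$. Step 1 of Part 2 does not need a density, and it applies with $l=1$. On the envelope, the form $\mathcal J$ converges to

$$\xi\mapsto\int_{\mathcal C_1}\|\bar\xi'(\Omega-\omega_H)^{-1}\nu\|^2|dz|.$$

If this vanishes, the rational function $\bar\xi'(\Omega-w)^{-1}\nu$ vanishes identically, because $\omega_H$ is injective. Then $\xi\perp\Omega^j\nu$ for all $j$, so $\xi=0$. The limit is positive definite, so $\hat u\ge u$ with probability tending to one. Part 1 gives the reverse inequality. ∎

### S6 Proofs of the Propositions

**Proposition 1.** For Case 1, write $y_t=\varepsilon_t+Af_t$. The error in each sample autocovariance splits into three kinds of terms.

- The term involving only errors has norm at most $C\|\Sigma\|\sqrt\gamma$ with probability tending to one, by the Hanson–Wright inequality and a net.
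- The term involving only $f_t$ has fixed dimension and is $o_P(1)$.
- Each cross term has mean squared Frobenius norm at most $2d(q/T_0)\|\Sigma\|\|\Gamma_0\|$, by Isserlis' formula and Bessel's inequality. Its norm has variance $O(1/T)$, by the Poincaré inequality.

Thus $T_0^{-1}\sum y_tx_t'$ is within $C(d,p)(\gamma\|\Sigma\|\|\Gamma_0\|)^{1/2}$ of $\beta\Gamma_{(p)}$ with probability tending to one. By Weyl's inequality, $\sigma_d(\beta\Gamma_{(p)}\hat B)$ is at least $\sigma_d(\beta\Gamma_{(p)})$ minus twice this distance.

For Case 2, $\sigma_d(\beta\Gamma_{(p)}\hat B)\ge\sigma_d(\beta)\lambda_{\min}(\Gamma_{(p)})$. The spectral density gives $\lambda_{\min}(\Gamma_{(p)})\ge\lambda_{\min}(\Sigma)(1+\sum_i\|\beta_i\|)^{-2}$. The $\beta_i$ are bounded, being polynomials in $\Psi_1,\dots,\Psi_p$. ∎

**Proposition 2.** The quantity $2\pi/\log R$ is the least Dirichlet integral of a function equal to $0$ on $E$ and to $1$ outside $\mathcal D$. By the Poisson formula, the half-width of $\mathcal D$ above an interior point $x\in E$ is asymptotic to $\gamma\psi_0(x)$, where $\psi_0(x)=\pi x^2h(x)$. Integrating along vertical segments and using Fatou's lemma gives

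$$\liminf\frac{2\pi\gamma}{\log R}\ge2\int_E\frac{dx}{\psi_0(x)}.$$

Conversely, let $\psi$ be positive and Lipschitz, less than $\psi_0$ on $E$, and equal to a sufficiently small constant near and beyond the ends of $E$. For small $\gamma$, the function $\min\{1,\mathrm{dist}(w,E)/(\gamma\psi(\mathrm{Re}\,w))\}$ is admissible. Its Dirichlet integral is $2\gamma^{-1}\int_E\psi^{-1}+O(1)$. Let $\int_E\psi^{-1}$ approach $\int_E\psi_0^{-1}$. ∎

**Proposition 3.** Let $(\hat\beta,\hat\Sigma)$ be the reduced-rank estimate and let $k=\lfloor u/d\rfloor$. Divide the logarithmic spectrum of $\hat\Sigma$ into $k$ intervals of length $\delta=k^{-1}\log\hat\kappa$. Project $\mathrm{span}(\hat\beta)$ onto each corresponding spectral subspace, and let $\mathcal S$ be the sum of these projections.

Let $\tilde\Sigma$ be obtained from $\hat\Sigma$ by deleting the covariance between $\mathcal S$ and $\mathcal S^\perp$. Since $\dim\mathcal S\le u$, the pair $(\hat\beta,\tilde\Sigma)$ belongs to the REVAR model. As $\mathrm{tr}(\tilde\Sigma^{-1}\hat\Sigma)=q$,

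$$\mathcal M_{d,u}\le T\log(|\tilde\Sigma|/|\hat\Sigma|)=-T\sum_i\log(1-\varrho_i^2),$$

where the $\varrho_i$ are the canonical correlations between $\mathcal S$ and $\mathcal S^\perp$. Each interval contributes at most $d$ of them, and each is at most $\tanh(\delta/2)$ by Wielandt's inequality. The right side is therefore at most $2Tdk\log\cosh(\delta/2)\le Tdk\delta^2/4$. ∎
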